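\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oag}{\texttt{FedOAG}}
\newcommand{\oar}{\texttt{FedOAR}}
\newcommand{\Sync}{\textsc{Sync}}
\newcommand{\Anchor}{\textsc{Anchor}}

\title{Over-the-Air Federated Learning at the Noiseless Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

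\begin{document}
\maketitle

\begin{abstract}
Over-the-air computation lets many devices aggregate their updates in a single
transmission, at the price of receiver noise and of uplinks that fade unevenly.
For unknown, time-varying fading, Xiang, Michelusi, Eldar and Su proved an
$\calO(1/\sqrt T)$ bound on the expected squared gradient norm after $T$ rounds.
Their theorem assumes bounded gradients, bounded data heterogeneity and
independent uplinks, and its leading constant grows as the channel deteriorates.
We propose \oar, which needs none of these three assumptions and converges at
rate $\calO((mT)^{-2/3})$ with $m$ devices, under the same energy constraint.
Receiver noise and fading enter only terms of order $1/T$, up to logarithms.
Data heterogeneity does not enter at all. The algorithm sends gradient
increments in analog form and periodically erases the accumulated noise with a
modular sum computed over the same noisy channel. A lower bound shows that no
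protocol improves the leading term, even over a perfect channel, and that the
whole bound is minimax optimal in large networks. We also show that the original
algorithm of Xiang et al.\ converges without bounded gradients, as they
conjectured, and with linear speedup in $m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning, $m$ devices train a common model through a parameter
server while their data stay local. On a wireless uplink the devices can transmit
simultaneously, so that the channel itself adds their updates. This is
over-the-air (OTA) aggregation. It saves bandwidth, but the server sees only a
noisy sum, and a device in a deep fade cannot contribute within its energy budget.
When devices move, the probabilities of contributing are unequal and change over
time, so the sum cannot simply be reweighted.

Xiang, Michelusi, Eldar and Su~\cite{source} addressed this setting with the
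algorithm \oag. Let $L$ be the smoothness constant, $\Delta$ the initial
optimality gap, $\sigma^2$ the gradient variance, $c$ a lower bound on the
activation probabilities, and $\nu$ the noise-to-signal ratio of one device.
With the best learning rate, and ignoring a local-step factor that only enlarges
it, the leading term in their main theorem is of order
\begin{equation}
\label{eq:source}
\sqrt{\frac{L\Delta}{T}\Big(\sigma^2+\zeta^2+\frac{\nu(\sigma^2+G_{\max}^2)}{mc^2}\Big)} .
\end{equation}
Here $\zeta$ bounds the data heterogeneity and $G_{\max}$ bounds all local
gradients. They left open whether $G_{\max}$ can be removed, whether there is a
linear speedup in the number of devices and of local steps, whether the server
can avoid storing up to $m$ old models, and how to choose the transmit
pre-scalar without channel statistics.

There is also room in the exponent. The analysis in~\cite{source} assumes that
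every sample loss is smooth, and \oag\ evaluates each sample at several points.
Over a perfect channel, these conditions allow the rate $T^{-2/3}$ through
variance reduction~\cite{spider}. We show that this rate survives noise, fading
and the energy constraint, with a leading term that does not depend on the channel.

\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item We propose \oar\ and prove (Theorem~\ref{thm:main}) that its output
$\hat x$ satisfies
\[
\E\norm{\nabla F(\hat x)}^2\lesssim
\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}
+\frac{L\Delta}{cT}\Big(1+\frac{(1+\nu/c)\log^2(2mdT)}{m}\Big)
\]
in dimension $d$, after an explicit burn-in. The local gradients may be unbounded
and arbitrarily dissimilar. The uplinks may be correlated across devices and
rounds. The server stores $\calO(d)$ numbers, uses no noiseless uplink, and is
never told which devices transmitted.
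\item We prove a lower bound for all randomized protocols
(Theorem~\ref{thm:lower}). It matches the leading term for every channel. It
matches the whole bound when $m\gtrsim(1+\nu/c)\log^2(2mdT)$.
\item For \oag\ itself, we remove the bounded gradient assumption and replace the
bracket in~\eqref{eq:source} by $(\sigma^2+\nu(\sigma^2+\zeta^2)/c)/m$
(Theorem~\ref{thm:oag}).
\end{itemize}

\noindent{\bf Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem}
sets up the model. The algorithm is in Section~\ref{sec:alg} and its analysis in
Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} lists what remains open.
Theorems~\ref{thm:lower} and~\ref{thm:oag} are proved in the appendices.

\medskip\noindent{\bf Notations.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and
$\Lnorm{Z}\triangleq(\E\norm Z^2)^{1/2}$. A bar denotes an average over devices,
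as in $\bar v=\frac1m\sum_iv_i$. The relation $a\lesssim b$ means $a\le Cb$ for a
universal constant $C$. Floors, rounding and residues of vectors are taken
coordinatewise.

\section{Related Work}
\label{sec:related}

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lccccc}
\toprule
 & Leading term & Bounded & Bounded & Independent & Noiseless\\
 & & gradients & heterogeneity & uplinks & norm reports\\
\midrule
\oag~\cite{source} & \eqref{eq:source} & yes & yes & yes & yes\\[2pt]
\oag, Theorem~\ref{thm:oag} &
$\sqrt{\frac{L\Delta}{mT}\big(\sigma^2+\frac{\nu}{c}(\sigma^2+\zeta^2)\big)}$
 & no & yes & yes & yes\\[6pt]
\oar, Theorem~\ref{thm:main} & $\big(\frac{L\Delta\sigma}{mT}\big)^{2/3}$
 & no & no & no & no\\
\bottomrule
\end{tabular}}
\caption{Guarantees under unknown time-varying fading, and what each one requires.}
\label{tab:compare}
\end{table}

The closest work is~\cite{source}, whose communication model we adopt;
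see Table~\ref{tab:compare}. Its implicit gossiping comes from work on error-free
links, where rates of order $T^{-1/2}$ with linear speedup are known under
bounded heterogeneity~\cite{fedawe,fedswe}. Zhang and Mou~\cite{zhangmou} obtain
the rate $T^{-1/2}$ over noisy physical channels. For convex problems,
Jha~\cite{jha} proves that a noise-dependent slowdown of the leading term is
unavoidable when each transmission encodes only the current stochastic gradient.
That bound does not apply to our devices, which keep state across rounds.

The exponent $2/3$ is due to recursive variance reduction~\cite{sarah,spider}.
Over error-free links it has been obtained with linear
speedup~\cite{khanduri,patel}, and with compression and random partial
participation of known probability~\cite{dashapp}. Zhao and Liu~\cite{zhaoliu}
study variance reduction under heavy-tailed gradient and communication noise.
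What is new here, to our knowledge, is a leading term free of channel and
heterogeneity parameters, under a hard energy constraint and unknown fading.

Our algorithm combines several known ideas. The local estimator and the
normalized steps are those of SPIDER~\cite{spider}. Alternating cheap increments
with occasional accurate transmissions is the pattern of MARINA~\cite{marina}.
Keeping the unsent part of a clipped message is error
feedback~\cite{seide,clip21}. Decoding modular sums over a multiple access channel
goes back to Nazer and Gastpar~\cite{nazer}; see~\cite{egger} for its use in
federated learning and~\cite{bitslice} for bit-slicing. The final selection among
runs follows~\cite{ghadimi}.

Our lower bound uses a variant of the chain of Carmon et al.~\cite{carmon} and
the smooth gate of Arjevani et al.~\cite{arjevani}, who proved the two
statistical terms under mean-square smoothness. To make every sample loss smooth,
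we use the dense weak hiding idea that Peng, Tang and Jia~\cite{peng} introduced
for finite sums. Splitting a chain between two groups of devices is due to
Arjevani and Shamir~\cite{shamir}. We give a full proof because our protocols
allow adaptive local steps and intermittent uplinks.

\section{Problem Formulation}
\label{sec:problem}
\noindent{\bf Federated Learning System.}
The goal is to find an approximate stationary point of
\[
F(x)\triangleq\frac1m\sum_{i=1}^mF_i(x),\qquad
F_i(x)\triangleq\E_{\xi\sim\mathcal D_i}\,\ell_i(x;\xi),\qquad x\in\reals^d,
\]
starting from a point $x^0$ with $F(x^0)-\inf F\le\Delta$.
In each of $T$ rounds the server first broadcasts. Device $i$ then draws one
sample $\xi_i^t\sim\mathcal D_i$ and evaluates $\nabla\ell_i(\cdot;\xi_i^t)$ at up
to $s$ adaptively chosen points; it has no other access to the sample. Finally
the devices use the uplink once. After round $T$ the server outputs $\hat x$.
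Our algorithm uses $s=2$.

Let $\calF^t$ be generated by all randomness before round $t$, including the
broadcast of that round. The samples $\xi_1^t,\dots,\xi_m^t$ are independent of
each other and of $\calF^t$.

\medskip\noindent{\bf Communication Channel Model.}
As in~\cite{source}, the downlink is error-free, and device $i$ knows its current
uplink fading coefficient $h_i^t$. Given a pre-scalar $\gamma>0$ and an energy
budget $dE_s$ per round, the device is \emph{active} if
$|h_i^t|\ge\gamma/\sqrt{dE_s}$. Let $\delta_i^t$ be the indicator of this event.

\begin{assumption}[Availability]
\label{ass:avail}
For some $c\in(0,1]$, we have $\Prob(\delta_i^t=1\mid\calF^t)\ge c$ for all $i$
and $t$.
\end{assumption}
This includes the independent activations of~\cite{source}. It also allows
simultaneous outages and fading that depends on the past.

\medskip\noindent{\bf Over-the-Air Computation.}
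An active device chooses $u_i^t\in\reals^d$ with $\norm{u_i^t}\le1$ and transmits
$\gamma u_i^t/h_i^t$, which has energy at most $dE_s$. We say that it
\emph{sends} $u_i^t$. After dividing by $\gamma$, the server has
\begin{equation}
\label{eq:mac}
y^t=\sum_{i=1}^m\delta_i^tu_i^t+\frac{z^t}{\gamma},\qquad
z^t\sim\mathcal N(0,\sigma_z^2I_d),
\end{equation}
where $z^t$ is independent of $\calF^t$. We set
$\nu\triangleq\E\norm{z^t/\gamma}^2=d\sigma_z^2/\gamma^2$ and place no restriction
on its size. In \oar, the vectors $y^t$ are all that the server receives.

\section{Algorithm: \oar}
\label{sec:alg}
\subsection{Overview}
Algorithm~\ref{alg:main} presents {\bf Fed}erated {\bf O}ver-the-{\bf A}ir
{\bf R}esynchronization (\oar). Device $i$ keeps an estimate $v_i$ of its gradient
at the current model. The call $\Anchor(x)$ resets $v_i$ to the average of
$\nabla\ell_i(x;\xi_i^t)$ over $N$ rounds, with no uplink transmission. Between
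such calls, $v_i$ is updated by gradient differences. The server tracks $\bar v$
with a vector $\hat v$ and takes steps of length $r$ in the direction $-\hat v$.
If $\hat v=0$, it does not move.

Sending $v_i$ in analog form would require dividing by $\max_i\norm{v_i}$.
This quantity need not be small near a stationary point of $F$, and it would
multiply the receiver noise. Two mechanisms avoid it.

\medskip\noindent{\bf Queued Increments (Energy Compliance and Debiasing).}
Devices send only the changes in $v_i$, which have size about $Lr$ regardless of
heterogeneity. Unsent changes wait in a queue $q_i$, and each activation delivers
a piece of norm at most $B$. No change is counted twice, so a frequently active
device gets no extra weight. Since $B$ is fixed in advance, no norms are reported.

\medskip\noindent{\bf Resynchronization (Noise Removal).}
The noise in the increments accumulates in $\hat v$. Every $R$ steps, the server
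discards $\hat v$ and recomputes it with the procedure \Sync\ of
Section~\ref{sec:sync}.

\medskip\noindent{\bf Parameters.}
The channel parameters are
\begin{equation}
\label{eq:channel}
J=\lceil\log_2(18mdT)\rceil,\quad K=\lceil8J(1+6\nu/c)\rceil,\quad
W=\lceil2K/c\rceil,\quad R=JW.
\end{equation}
They satisfy
\begin{equation}
\label{eq:R}
\frac{16\nu}{c^2}\le R\le\frac{27J^2}{c}\Big(1+\frac{6\nu}c\Big).
\end{equation}
Suppose $T\ge15R$, and put $N_*=(\sigma^2T/(L\Delta\sqrt m))^{2/3}$.
Let $N$ be the largest multiple of $R$ not exceeding
$\max\{R,\min\{N_*,T/15\}\}$. Let $S$ be the largest multiple of $N$ not exceeding
$T/15$. Finally, set
\begin{equation}
\label{eq:step}
H=\frac1c+\sqrt{\frac Nm}+\frac Rm,\quad r=\sqrt{\frac{\Delta}{LHS}},\quad
B=\frac{4Lr}{c},\quad G=\sqrt{2L\Delta}+LrS.
\end{equation}
One run takes $3S+N+R\le5S$ rounds, so the three runs fit within $T$ rounds.

\begin{algorithm}[t]
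\caption{\oar}
\label{alg:main}
\For{run $j=1,2,3$}{
  $x_0\gets x^0$, $k\gets0$\;
  \For{each of $S/N$ epochs}{
    $\Anchor(x_k)$ \tcp*{$N$ rounds}
    \For{each of $N/R$ cycles}{
      $\hat v\gets\Sync(v_1,\dots,v_m)$, and $q_i\gets0$ for all $i$ \tcp*{$R$ rounds}
      \For{each of $R$ steps, taking one round $t$}{
        the server broadcasts $x_{k+1}\gets x_k-r\hat v/\norm{\hat v}$\;
        every device computes
        $w_i\gets\nabla\ell_i(x_{k+1};\xi_i^t)-\nabla\ell_i(x_k;\xi_i^t)$\;
        every device sets $v_i\gets v_i+w_i$ and $q_i\gets q_i+w_i$\;
        every active device sends $u_i^t\gets q_i/\max\{B,\norm{q_i}\}$ and sets
        $q_i\gets q_i-Bu_i^t$\;
        the server sets $\hat v\gets\hat v+(B/m)y^t$, and $k\gets k+1$\;
      }
    }
  }
  $x^{(j)}\gets x_\tau$, where $\tau$ is an independent uniform index in
  $\{0,\dots,S-1\}$\;
  $\Anchor(x^{(j)})$, then $\hat v^{(j)}\gets\Sync(v_1,\dots,v_m)$\;
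}
\Return the point $\hat x=x^{(j)}$ with the smallest $\norm{\hat v^{(j)}}$\;
\end{algorithm}

\subsection{Modular Resynchronization}
\label{sec:sync}
The local gradients may be arbitrarily large, but the global gradient has norm at
most $G$ at every iterate. It therefore suffices to compute $\bar v$ modulo $4G$.
Let $\lambda=4G\,2^{-J}$. The procedure \Sync\ has three steps.
\begin{enumerate}
\item Device $i$ writes $\lfloor v_i/(m\lambda)\rfloor\bmod2^J$ in binary, as
$\sum_{l=0}^{J-1}2^lb_{i,l}$ with $b_{i,l}\in\{0,1\}^d$.
\item Each $l$ is given a window of $W$ rounds. Device $i$ sends $b_{i,l}/\sqrt d$
in its first $K$ active rounds of that window and is silent afterwards. The server
adds the $W$ received vectors, multiplies by $\sqrt d/K$, and rounds to an integer
vector $\hat b_l$.
\item The server returns $\lambda\sum_l2^l\hat b_l$, reduced modulo $4G$ into
$[-2G,2G)^d$.
\end{enumerate}
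The common quota $K$ gives all devices the same weight.

\begin{lemma}[Resynchronization]
\label{lem:sync}
Suppose Assumption~\ref{ass:avail} holds, and let $\hat v=\Sync(v_1,\dots,v_m)$.
Every random vector $a$ with $\norm a_\infty\le G$ satisfies
\[
\Lnorm{\hat v-a}\le3\Lnorm{\bar v-a}+G/T .
\]
\end{lemma}
\begin{proof}
Let $X$ count the activations of one device in one window. Successive
conditioning gives $\E e^{-X}\le(1-c(1-e^{-1}))^W\le e^{-2K(1-e^{-1})}$. Hence
$\Prob(X<K)\le e^{-K/4}\le e^{-2J}$.
Before rounding, each coordinate carries Gaussian noise of variance
$W\nu/K^2\le3\nu/(cK)$. This noise has magnitude at least $1/2$ with probability
at most $2e^{-cK/(24\nu)}\le2e^{-2J}$.
Let $\mathcal E$ be the event that some device misses its quota, or some noise
coordinate reaches $1/2$ in magnitude, in some window. Since $J\le(e^2/4)^J$,
\[
\Prob(\mathcal E)\le J(m+2d)e^{-2J}\le3md\,4^{-J}.
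\]

Put $\tilde v=\lambda\sum_i\lfloor v_i/(m\lambda)\rfloor$, so that
$\norm{\tilde v-\bar v}_\infty\le m\lambda$. Outside $\mathcal E$ we have
$\hat b_l=\sum_ib_{i,l}$ for all $l$, and thus $\hat v\equiv\tilde v\pmod{4G}$.
Consider one coordinate. If $|\tilde v-a|<G$, then $|\tilde v|<2G$ and
$\hat v=\tilde v$. Otherwise $|\hat v-a|\le3G\le3|\tilde v-a|$. The bound
$|\hat v-a|\le3G$ also holds on $\mathcal E$. Therefore
\[
\norm{\hat v-a}\le3\norm{\bar v-a}+3m\lambda\sqrt d+3G\sqrt d\,\mathbf 1_{\mathcal E}.
\]
The last two terms have total $L^2$ norm at most
$(12m\sqrt d+3d\sqrt{3m})G2^{-J}\le18mdG2^{-J}\le G/T$.
\end{proof}

\section{Convergence Analysis}
\label{sec:analysis}
\subsection{Assumptions and Preliminaries}
\begin{assumption}[Mean-Square Smoothness]
\label{ass:smooth}
For all $i$, $x$ and $x'$,
$\E_{\xi\sim\mathcal D_i}\norm{\nabla\ell_i(x;\xi)-\nabla\ell_i(x';\xi)}^2\le L^2\norm{x-x'}^2$.
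\end{assumption}
\begin{assumption}[Bounded Variance]
\label{ass:var}
For all $i$ and $x$, $\E_{\xi\sim\mathcal D_i}\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and
$\E_{\xi\sim\mathcal D_i}\norm{\nabla\ell_i(x;\xi)-\nabla F_i(x)}^2\le\sigma^2$.
\end{assumption}
Assumption~\ref{ass:smooth} is weaker than the requirement in~\cite{source} that
every $\ell_i(\cdot;\xi)$ be $L$-smooth. By Jensen's inequality it makes $F$
$L$-smooth. Thus $\norm{\nabla F(x^0)}^2\le2L\Delta$, and
$\norm{\nabla F(x_k)}\le G$ for all $k\le S$.

Fix one run. Our assumptions continue to hold after conditioning on the earlier
runs, so every estimate below also holds under that conditioning. Let $\hat v_k$,
$v_{i,k}$ and $q_{i,k}$ be the values of the variables when $x_{k+1}$ is computed.
Define
\[
e_k\triangleq\hat v_k-\nabla F(x_k),\qquad
\alpha\triangleq\sqrt{\frac{L\Delta H}{S}}=LrH=\frac{\Delta}{rS},\qquad
\varsigma\triangleq\frac{\sigma}{\sqrt{mN}} .
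\]
Since $\sqrt{2L\Delta}\le\Delta/r+Lr/2$, $T\ge15S$ and $H\ge1$, we have
\begin{equation}
\label{eq:GT}
\frac GT\le\frac{\Delta}{15rS}+\frac{Lr}{10}\le\frac\alpha6 .
\end{equation}

\subsection{Convergence Results}
We begin with the standard descent inequality for normalized
steps~\cite{cutkosky}.

\begin{lemma}[Descent Lemma]
\label{lem:descent}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:var},
\[
\frac1S\sum_{k<S}\norm{\nabla F(x_k)}\le\frac{3\alpha}2+\frac2S\sum_{k<S}\norm{e_k}.
\]
\end{lemma}
\begin{proof}
If $\hat v_k\ne0$, then
$\ip{\nabla F(x_k)}{\hat v_k/\norm{\hat v_k}}\ge\norm{\hat v_k}-\norm{e_k}
\ge\norm{\nabla F(x_k)}-2\norm{e_k}$. Smoothness gives
\[
F(x_{k+1})\le F(x_k)-r\norm{\nabla F(x_k)}+2r\norm{e_k}+Lr^2/2 .
\]
This also holds if $\hat v_k=0$, since then $x_{k+1}=x_k$ and
$e_k=-\nabla F(x_k)$. Sum over $k$, divide by $rS$, and use $Lr\le\alpha$.
\end{proof}

The next lemma controls the effect of fading on the increments. It treats one
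device at a time, which is why the uplinks need not be independent.

\begin{lemma}[Queue Length]
\label{lem:queue}
Under Assumptions~\ref{ass:avail} and~\ref{ass:smooth}, every device $i$ and every
cycle, with first step $k_0$, satisfy
\[
\frac1R\sum_{k=k_0}^{k_0+R-1}\E\norm{q_{i,k}}\le\frac{5Lr}{2c}.
\]
\end{lemma}
\begin{proof}
Consider a step taken in round $t$. Let $Q$ and $Q'$ be the norms of $q_i$ before
and after it, and let $X=\norm{w_i}$. Then $Q$ is $\calF^t$-measurable,
$\E[X^2\mid\calF^t]\le L^2r^2$, and $Q'\le(Q+X-B\delta_i^t)_+$.
The function $\psi(a)=a\min\{a,B\}$ is nonnegative and increasing on $[0,\infty)$,
and it satisfies
\[
a^2-(a-B)_+^2\ge\psi(a)\ge Ba-B^2/4 .
\]
It follows that $Q'^2\le(Q+X)^2-\delta_i^t\psi(Q)$. Using $cB=4Lr$, we get
\[
\E[Q'^2\mid\calF^t]\le Q^2+2LrQ+L^2r^2-c\,\psi(Q)\le Q^2-2LrQ+5L^2r^2/c .
\]
Take expectations and sum over the cycle, which starts with an empty queue.
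\end{proof}

\begin{lemma}[Tracking Error]
\label{lem:track}
Under Assumptions~\ref{ass:avail}--\ref{ass:var},
$\ \frac1S\sum_{k<S}\E\norm{e_k}\le3\varsigma+\frac{25}{6}\alpha$.
\end{lemma}
\begin{proof}
Let $Z_k=\bar v_k-\nabla F(x_k)$. At the start of an epoch,
$\Lnorm{Z_k}\le\varsigma$. Within the epoch, $Z_k$ changes by the martingale
differences $\frac1m\sum_i(w_i-\E[w_i\mid\calF^t])$. The $w_i$ are conditionally
independent, so each difference has second moment at most $L^2r^2/m$. If $k$ lies
in the cycle that starts at $k_0$, it follows that
\[
\Lnorm{Z_{k_0}}\le\varsigma+Lr\sqrt{N/m},\qquad
\Lnorm{Z_k-Z_{k_0}}\le Lr\sqrt{N/m}.
\]
Lemma~\ref{lem:sync} with $a=\nabla F(x_{k_0})$, together with~\eqref{eq:GT}, gives
\[
\Lnorm{e_{k_0}}\le3\varsigma+3Lr\sqrt{N/m}+\alpha/6 .
\]

Let $t$ range over the rounds of steps $k_0,\dots,k-1$. Every increment has been
sent or is still queued, so $B\sum_t\delta_i^tu_i^t=v_{i,k}-v_{i,k_0}-q_{i,k}$.
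By~\eqref{eq:mac},
\[
e_k=e_{k_0}+(Z_k-Z_{k_0})-\bar q_k+\frac{B}{m\gamma}\sum_tz^t .
\]
By~\eqref{eq:R}, the last term has $L^2$ norm at most
$B\sqrt{R\nu}/m\le LrR/m$. Averaging over $k$ and applying
Lemma~\ref{lem:queue}, we obtain
\[
\frac1S\sum_{k<S}\E\norm{e_k}\le3\varsigma+\frac\alpha6
+Lr\Big(4\sqrt{\frac Nm}+\frac5{2c}+\frac Rm\Big)
\le3\varsigma+\frac\alpha6+4\alpha .\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:avail}--\ref{ass:var} hold and $T\ge15R$, with $R$ as
in~\eqref{eq:channel}. Then \oar\ uses at most $T$ rounds, meets the energy
constraint in every round, and outputs a point with
\begin{equation}
\label{eq:main}
\E\norm{\nabla F(\hat x)}^2\lesssim
\underbrace{\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}}_{(A)}
+\underbrace{\frac{\sigma^2}{mT}}_{(B)}
+\underbrace{\frac{L\Delta}{cT}}_{(C)}
+\underbrace{\frac{L\Delta R}{mT}}_{(D)} .
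\end{equation}
\end{theorem}
\begin{proof}
The rounds were counted in Section~\ref{sec:alg}, and every vector sent has norm at
most one. Put $\epsilon=10\alpha+6\varsigma$ and $Y_j=\norm{\nabla F(x^{(j)})}$.
By Lemmas~\ref{lem:descent} and~\ref{lem:track}, the conditional mean of $Y_j$
given the earlier runs is at most $\epsilon$. Applying Markov's inequality three
times gives $\Prob(\min_jY_j>u)\le(\epsilon/u)^3$. Hence
\[
\E\min_jY_j^2\le\epsilon^2+\int_\epsilon^\infty2u(\epsilon/u)^3\,du=3\epsilon^2 .
\]
Let $E_j=\norm{\hat v^{(j)}-\nabla F(x^{(j)})}$. Lemma~\ref{lem:sync}
and~\eqref{eq:GT} give $\Lnorm{E_j}\le3\varsigma+\alpha/6\le\epsilon/2$, so
$\Lnorm{\max_jE_j}\le\sqrt3\,\epsilon/2$. The selection rule ensures that
$\norm{\nabla F(\hat x)}\le\min_jY_j+2\max_jE_j$. Therefore
\[
\E\norm{\nabla F(\hat x)}^2\le12\epsilon^2\lesssim\frac{L\Delta H}{S}+\frac{\sigma^2}{mN}.
\]

By construction, $S\ge T/30$ and $\frac12\min\{N_*,T/15\}\le N\le N_*+R$. Since
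$\sqrt{R/m}\le1+R/m$, we have $H\le\sqrt{N_*/m}+2/c+2R/m$. If $\sigma=0$, then
$N_*=0$ and~\eqref{eq:main} follows. If $\sigma>0$, it follows from
\[
\frac{L\Delta}{T}\sqrt{\frac{N_*}m}=\frac{\sigma^2}{mN_*}
=\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}.\qedhere
\]
\end{proof}

The only information about the fading that the parameters use is $c$. For large
$T$, even this can be dispensed with.

\begin{corollary}
\label{cor:agnostic}
Fix a problem satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:var}, and any
$\gamma$ for which Assumption~\ref{ass:avail} holds with some unknown $c>0$. Run
\oar\ with $1/\log T$ in place of $c$. As $T\to\infty$,
\[
\E\norm{\nabla F(\hat x)}^2\le C\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}
+\calO\Big(\frac{\log^4T}{T}\Big),
\]
where $C$ is universal and only the second term depends on $c$, $\gamma$,
$\sigma_z$ and $d$.
\end{corollary}
\begin{proof}
For large $T$, Assumption~\ref{ass:avail} holds with the constant $1/\log T\le c$.
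By~\eqref{eq:R}, $R=\calO(\log^4T)$, so $T\ge15R$ and Theorem~\ref{thm:main} applies.
\end{proof}

We next show that terms $(A)$, $(B)$ and $(C)$ are necessary.

\begin{theorem}[Lower Bound]
\label{thm:lower}
There is a universal $C$ with the following property. Let $m\ge2$, $s,T\ge1$,
$c\in(0,1]$, $L,\Delta>0$, $\sigma\ge0$ and $d\ge CmT\log(2smT)$. Consider any
randomized protocol, even one whose active devices send unlimited noiseless
messages. There is an instance satisfying
Assumptions~\ref{ass:avail}--\ref{ass:var}, with initial gap at most $\Delta$ and
every $\ell_i(\cdot;\xi)$ $L$-smooth, on which
\[
\E\norm{\nabla F(\hat x)}^2\ge\frac1C\min\Big\{L\Delta,\
\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}+\frac{L\Delta}{cT}\Big\}.
\]
\end{theorem}
The proof, in Appendix~\ref{app:lower}, hides a chain of directions that must be
found in order. For $(A)$, each direction can be learned only from many samples.
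For $(C)$, consecutive directions are held by different devices, so each one
requires an active round.

\begin{remark}
\label{rmk:rate}
We compare these results with~\cite{source}.

\smallskip\noindent{\bf On the structures.}
Terms $(A)$ and $(B)$ come from sampling, $(C)$ from outages, and $(D)$ from
receiver noise and resynchronization. The factor $\nu/(mc^2)$
in~\eqref{eq:source} reappears in $(D)$, where it multiplies $L\Delta/T$ up to
logarithms.

\smallskip\noindent{\bf On the convergence.}
If $m\gtrsim(1+\nu/c)\log^2(2mdT)$, then $(D)\lesssim(C)$ by~\eqref{eq:R}. Also,
outputting $x^0$ always achieves $2L\Delta$. In this regime, for $T\ge15R$ and $d$
as in Theorem~\ref{thm:lower}, the minimax error is therefore determined up to a
universal constant. The instance that forces $(A)$ has identical devices, bounded
gradients and always-active uplinks, so it meets all five assumptions
of~\cite{source}. Thus $2/3$ is the optimal dimension-free exponent under those
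assumptions too. The lower bound does not decrease with $s$, so further local
steps on the same sample cannot improve $(A)$.

\smallskip\noindent{\bf On the role of uplink dynamics.}
In~\eqref{eq:source}, the choice of $\gamma$ trades $c$ against $\nu$ in the
leading term. By Corollary~\ref{cor:agnostic}, every admissible $\gamma$ gives
\oar\ the same leading term. Our instance for $(C)$ uses simultaneous outages. We
do not claim that $(C)$ is optimal for independent uplinks.

\smallskip\noindent{\bf On the requirements.}
\oar\ is tuned with $T$ and with upper bounds on $L$, $\Delta$, $\sigma$ and $\nu$.
It uses the reliable downlink to reach all devices, whereas \oag\ sends only to
the active ones. If the server draws $\tau$ privately in advance, each party
stores a constant number of vectors.
\end{remark}

Finally, we return to the unmodified \oag, which is recalled in
Appendix~\ref{app:oag}. The next theorem confirms the conjecture of~\cite{source}
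that bounded gradients are not needed.

\begin{theorem}[\oag\ without Bounded Gradients]
\label{thm:oag}
Suppose Assumptions~\ref{ass:avail} and~\ref{ass:var} hold, every
$\ell_i(\cdot;\xi)$ is $L$-smooth, and all activations, samples and noise vectors
are mutually independent. Suppose also that
$\frac1m\sum_i\norm{\nabla F_i(x)-\nabla F(x)}^2\le\beta^2\norm{\nabla F(x)}^2+\zeta^2$
for all $x$. Run \oag\ with $s$ local steps of size $\eta$, put $\bar\eta=\eta s$,
and assume
\[
\vartheta\triangleq68\bar\eta^2L^2\Big(\frac1{c^4}+\frac\nu{c^3}\Big)
+\frac{16\bar\eta L\nu}{mc}\le\frac1{8(1+\beta^2)} .
\]
Then the average $\bar x^t$ of the local models satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla F(\bar x^t)}^2\le
\frac{4\Delta}{\bar\eta T}+\frac{4\bar\eta L\sigma^2}{m}+4\vartheta(\sigma^2+2\zeta^2).
\]
\end{theorem}
Let $V=\sigma^2+\nu(\sigma^2+\zeta^2)/c$, and suppose $V>0$. The choice
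$\bar\eta=\sqrt{m\Delta/(LVT)}$ is admissible for large $T$ and gives the bound
$\calO(\sqrt{L\Delta V/(mT)})+\calO(1/T)$. This is a linear speedup in $m$.

\section{Conclusion}
\label{sec:conclusion}
For smooth non-convex losses, receiver noise and unknown fading need not affect
the leading term of the convergence rate. \oar\ attains the optimal leading term of
a perfect channel, with no bound on gradients or heterogeneity. We have not shown
that term $(D)$ or the burn-in $T\ge15R$ is optimal, and the best dependence on $c$
for independent uplinks also remains open. Our results are theoretical: the
constants are not optimized, and we have run no experiments.

\begin{thebibliography}{99}\small
\bibitem{source} M. Xiang, N. Michelusi, Y. C. Eldar and L. Su. Over-the-air
federated learning in heterogeneous mobile wireless networks. arXiv:2609.32832, 2026.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal
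non-convex optimization via stochastic path-integrated differential estimator.
NeurIPS, 2018.
\bibitem{fedawe} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su. Efficient
federated learning against heterogeneous and non-stationary client unavailability.
NeurIPS, 2024.
\bibitem{fedswe} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su. Resilience
beyond stationary client unavailability: Unlocking efficient and unbiased federated
learning. arXiv:2609.04763, 2026.
\bibitem{zhangmou} R. Zhang and W. Mou. Federated learning over physical channels:
Adaptive algorithms with near-optimal guarantees. arXiv:2509.02538, 2025.
\bibitem{jha} S. K. Jha. Fundamental limits of distributed optimization over
multiple access channel. arXiv:2310.03371, 2023.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: A
novel method for machine learning problems using stochastic recursive gradient.
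ICML, 2017.
\bibitem{khanduri} P. Khanduri, P. Sharma, S. Kafle, S. Bulusu, K. Rajawat and
P. K. Varshney. Distributed stochastic non-convex optimization: Momentum-based
variance reduction. arXiv:2005.00224, 2020.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro.
Towards optimal communication complexity in distributed non-convex optimization.
NeurIPS, 2022.
\bibitem{dashapp} A. Tyurin and P. Richt\'arik. A computation and communication
efficient method for distributed nonconvex problems in the partial participation
setting. arXiv:2205.15580, 2022.
\bibitem{zhaoliu} S. Zhao and Y. Liu. Federated learning with heavy-tailed gradient
noise and communication noise: A variance-reduction based algorithm.
arXiv:2606.22466, 2026.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li and P. Richt\'arik. MARINA:
Faster non-convex distributed learning with compression. ICML, 2021.
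\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic
gradient descent and its application to data-parallel distributed training of
speech DNNs. Interspeech, 2014.
\bibitem{clip21} S. Khirirat, E. Gorbunov, S. Horv\'ath, R. Islamov, F. Karray and
P. Richt\'arik. Clip21: Error feedback for gradient clipping. Preprint, 2023.
\bibitem{nazer} B. Nazer and M. Gastpar. Computation over multiple-access channels.
IEEE Trans. Inform. Theory 53, 2007.
\bibitem{egger} M. Egger, C. Hofmeister, C. Kaya, R. Bitar and A. Wachter-Zeh.
Scalable and reliable over-the-air federated edge learning. arXiv:2407.11807, 2024.
\bibitem{bitslice} J. Liu, Y. Gong and K. Huang. Digital over-the-air computation:
Achieving high reliability via bit-slicing. arXiv:2404.07121, 2024.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods
for nonconvex stochastic programming. SIAM J. Optim. 23, 2013.
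\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for
finding stationary points I. Math. Program. 184, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and
B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program.
199, 2023.
\bibitem{peng} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity
gaps in nonconvex and PL finite-sum optimization under individual smoothness.
arXiv:2609.00045, 2026.
\bibitem{shamir} Y. Arjevani and O. Shamir. Communication complexity of distributed
convex learning and optimization. NeurIPS, 2015.
\bibitem{cutkosky} A. Cutkosky and H. Mehta. Momentum improves normalized SGD.
ICML, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Take $x^0=0$. It suffices to give a random instance on which the expected error
is large. Throughout, $C$ and $C_0$ are universal constants.

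\subsection{The hard function}
Fix two $C^\infty$ nondecreasing functions on $\reals$. The first, $\Psi$, equals
$0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The second, $\Phi$, takes values
in $[0,4]$ and equals $a+2$ for $a\in[-1,1]$; its derivative is compactly supported
and at most $1$. Put $A=4+8\max\Psi'$.

Fix a $C^\infty$ function $\phi$ with $0\le\phi'\le1$ that equals the identity on
$[0,A]$ and is constant on $[2A,\infty)$. For $v\in\reals^D$ let
$\Pi(v)=\phi(\norm v)v/\norm v$. This map is the identity on the ball of radius
$A$, and $\norm{\Pi(v)}\le2A$. Its Jacobian has norm at most $1$, and its second
derivative is bounded independently of $D$. Let $U\ge0$ be the Huber function with
$U(0)=0$ and $\nabla U(v)=\frac12v\min\{1,A/\norm v\}$.

Split $x$ into $M\le mT$ blocks $x_{[1]},\dots,x_{[M]}\in\reals^D$ and ignore any
remaining coordinates. Draw $\theta_1,\dots,\theta_M$ independently and uniformly
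from $\{\pm D^{-1/2}\}^D$. Put $\omega_0=1$ and
$\omega_j=\ip{\theta_j}{\Pi(x_{[j]})}$. Define the \emph{links} $f_j$, the
objective $f$ and the \emph{gates} $\Gamma_j$ by
\[
f_j=-\Psi(\omega_{j-1})\Phi(\omega_j),\qquad
f=\sum_{j=1}^M\big(f_j+U(x_{[j]})\big),\qquad
\Gamma_j=\Psi(\omega_{j-1})\Big[1-\Psi\Big(\sum_{l\ge j}\Psi(2\omega_l)^2\Big)\Big].
\]

\begin{lemma}
\label{lem:hard}
\begin{enumerate}
\item[(a)] $f(0)-\inf f\le4M$ and $\norm{\nabla f}\le C\sqrt M$.
\item[(b)] If $\omega_M<1$ at $x$, then $\norm{\nabla f(x)}\ge1/2$.
\item[(c)] The sum of any subset of the links has Hessian norm at most $C$.
\item[(d)] The value, gradient and Hessian of $\Gamma_j$ have norm at most $C$. At
each $x$, all three vanish for all but at most one $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $f(0)\le0$ and $f\ge-4M$. Each block of $\nabla f$ has bounded norm.

(b) Let $j$ be the first index with $\omega_j<1$, so that $\Psi(\omega_{j-1})=1$.
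The derivative of $\sum_lf_l$ with respect to $\omega_j$ is
$-\Phi'(\omega_j)-\Psi'(\omega_j)\Phi(\omega_{j+1})$, without the second term if
$j=M$. It lies in $[-1-4\max\Psi',\,-\Phi'(\omega_j)]$. If $\norm{x_{[j]}}\le A$,
then
\[
\ip{\theta_j}{\nabla_{[j]}f}\le-\Phi'(\omega_j)+\omega_j/2\le-1/2,
\]
as one checks separately for $\omega_j\in[-1,1)$ and $\omega_j<-1$. If
$\norm{x_{[j]}}>A$, then $\norm{\nabla_{[j]}f}\ge A/2-1-4\max\Psi'=1$.

(c) The map $x\mapsto\omega$ acts blockwise, and its Jacobian has norm at most $1$.
So the Hessian of $x\mapsto\varphi(\omega)$ has norm at most
$\norm{\nabla^2\varphi}+C\norm{\nabla\varphi}_\infty$. For a sum of links,
$\nabla^2\varphi$ is tridiagonal, and the entries of $\nabla\varphi$ and
$\nabla^2\varphi$ are bounded.

(d) As a function of $\omega$, the sum $P=\sum_{l\ge j}\Psi(2\omega_l)^2$ has a
bounded diagonal Hessian and satisfies $\norm{\nabla P}^2\le CP$. The derivatives
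of $\Psi$ vanish at $P$ when $P\ge1$. The bounds now follow from the chain rule as
in (c). Moreover, $\Gamma_j$ and its derivatives vanish unless
$\omega_{j-1}>\frac12$ and $\omega_l<\frac12$ for all $l\ge j$. At most one $j$
meets this condition.
\end{proof}

For an integer $n\ge1$ put $\kappa=16A\sqrt n$. A \emph{weak copy} of $\theta_j$ is
a random vector in $\{\pm\kappa D^{-1/2}\}^D$ that, given $\theta_j$, has
independent coordinates and mean $\theta_j$.

\begin{lemma}
\label{lem:guess}
Let $v\in\reals^D$ be a function of $n$ conditionally independent weak copies of
$\theta_j$, and of randomness independent of $\theta_j$ and these copies. Then
\[
\Prob\big(|\ip{\theta_j}{\Pi(v)}|\ge1/4\big)\le2e^{-D/(512A^2)} .
\]
\end{lemma}
\begin{proof}
Consider the law under which the copies have uniform signs, independent of
$\theta_j$. Under this law, Hoeffding's inequality bounds the probability by
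$2e^{-D/(128A^2)}$. The likelihood ratio of the true law to this one has second
moment $(1+\kappa^{-2})^{nD}\le e^{D/(256A^2)}$. Apply the Cauchy--Schwarz
inequality.
\end{proof}

Choose $D=\calO(\log(2smT))$ so that $2(smT+1)Me^{-D/(512A^2)}\le1/4$. A union
bound for Lemma~\ref{lem:guess} over all blocks, all queries and the output then
costs at most $1/4$. The hypothesis on $d$ ensures that $d\ge MD$.

\medskip\noindent{\bf Scaling.}
Suppose the losses of an instance with objective $f$ are $C_0\sqrt n$-smooth and
have gradient noise of norm at most $C_0\sqrt n$. For $\varepsilon>0$, replace each
loss $\ell$ by $\varepsilon\mu\,\ell(\cdot/\mu)$, where
$\mu=C_0\varepsilon\sqrt n/L$. The new losses are $L$-smooth, and
\begin{equation}
\label{eq:scale}
\text{variance}\le C_0^2n\varepsilon^2,\qquad
\text{initial gap}\le4C_0M\sqrt n\,\varepsilon^2/L .
\end{equation}
All gradients are multiplied by $\varepsilon$. Suppose every protocol for the
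unscaled instance outputs a point with $\omega_M<1$ with probability at least
$1/4$. By Lemma~\ref{lem:hard}(b), the error on the scaled instance is then at
least $\varepsilon^2/16$.

\subsection{Term $(A)$}
Let $n_*=(\sigma^2mT/(L\Delta))^{2/3}$. If $n_*<1$, then
$(A)\le L\Delta/(mT)\le(C)$. If $n_*>mT$, then $(A)\le(B)$. Those two terms are
treated below, so assume $1\le n_*\le mT$. Set $n=\lceil n_*\rceil$ and
$M=\lceil mT/n\rceil\le2mT/n$.

All uplinks are always active, and all devices have the same distribution. A
sample $\xi=(\xi_{[1]},\dots,\xi_{[M]})$ consists of one fresh weak copy of each
$\theta_j$. Its loss is
\[
\ell(x;\xi)=f(x)-\sum_{j=1}^M\Gamma_j(x)\ip{\xi_{[j]}-\theta_j}{\Pi(x_{[j]})} .
\]
The mean is $f$, and $\norm{\xi_{[j]}-\theta_j}\le2\kappa$. By
Lemma~\ref{lem:hard}(c) and (d), every loss is $C_0\sqrt n$-smooth and
$\norm{\nabla\ell-\nabla f}\le C_0\sqrt n$.

Order the $mT$ samples by round and then by device. Split them into $M$
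consecutive \emph{stages} of at most $n$ samples. A query to a stage-$k$ sample is
\emph{safe} if $|\omega_l|<1/4$ for all $l\ge k$. Near a safe query,
$f_j=\Gamma_j=0$ for $j>k$, and the terms with $j<k$ do not involve
$\omega_k,\dots,\omega_M$. The two terms with $j=k$ add up to
\[
-\Psi(\omega_{k-1})\big(2+\omega_k+\ip{\xi_{[k]}-\theta_k}{\Pi(x_{[k]})}\big)
=-\Psi(\omega_{k-1})\big(2+\ip{\xi_{[k]}}{\Pi(x_{[k]})}\big).
\]
So the answer to a safe query is given by a formula that involves only
$\theta_1,\dots,\theta_{k-1}$ and $\xi_{[1]},\dots,\xi_{[k]}$.

Consider the ideal execution in which every query is answered by this formula, and
treat the output as a last query of stage $M$. In this execution, a stage-$k$ query
depends on $\theta_k$ only through the weak copies in the stage-$k$ samples. It is
independent of $\theta_l$ for $l>k$. By Lemma~\ref{lem:guess}, all queries are safe
with probability at least $3/4$. On that event the real and ideal executions agree,
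by induction on the queries, and the output has $\omega_M<1$.

By~\eqref{eq:scale}, the variance and gap constraints are met with
\[
\varepsilon^2=\min\Big\{\frac{\sigma^2}{C_0^2n},\ \frac{L\Delta\sqrt n}{8C_0mT}\Big\}
\gtrsim\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}.
\]
On this instance $\norm{\nabla F_i}\le C\varepsilon\sqrt M\lesssim\sqrt{L\Delta}$,
so the gradients are bounded, as claimed in Remark~\ref{rmk:rate}.

\subsection{Term $(B)$}
Assume $\sigma>0$ and let $a^2=\min\{L\Delta,\sigma^2/(4mT)\}$. Take
$\ell_i(x;\xi)=\frac L2\norm x^2-\xi x_1$, where $x_1$ is the first coordinate and
$\xi\sim\mathcal N(\pm a,\sigma^2)$, with one uniform sign for the whole instance.
The initial gap is $a^2/(2L)\le\Delta$. The two laws of the $mT$ samples have
Kullback--Leibler divergence $2mTa^2/\sigma^2\le1/2$. By Pinsker's inequality,
their total variation distance is at most $1/2$. So with probability at least
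$1/4$, the coordinate $\hat x_1$ is zero or has the wrong sign, and then
$\norm{\nabla F(\hat x)}\ge a$. The error is at least $a^2/4$.

\subsection{Term $(C)$}
In each round, independently, all uplinks are active with probability $c$, and
otherwise none is. Gradients are exact, and $M=\lceil2cT\rceil$. Odd-numbered
devices hold the odd links, and even-numbered devices hold the even links. A device
in a group of size $m'$ has as its loss $\sum_jU(x_{[j]})$ plus $m/m'$ times the sum
of its links. The average is $f$. Since $m/m'\le3$, each loss is $C_0$-smooth.

Condition on the activations. Consider the ideal execution in which, after exactly
$k$ active rounds, queries are answered with all links $j\ge k+2$ deleted. The
following statements hold by induction on the rounds.
\begin{itemize}
\item The devices that hold link $k+1$ have views that depend on the directions
only through $\theta_1,\dots,\theta_{k+1}$.
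\item The server and all other devices have views that depend on the directions
only through $\theta_1,\dots,\theta_k$.
\end{itemize}
Indeed, link $j$ involves only $\theta_{j-1}$ and $\theta_j$, and the server learns
nothing about the directions until the next active round, which increases $k$.

Suppose a querying device holds a deleted link $j$. Then $j\ge k+2$, and
$j\ge k+3$ if the device holds link $k+1$. In both cases $\theta_{j-1}$ is
independent of the query. Lemma~\ref{lem:guess} therefore applies to
$\omega_{j-1}$, and when $|\omega_{j-1}|<1/4$ the deleted link vanishes near the
query. Likewise, if fewer than $M$ rounds are active, the output is independent of
$\theta_M$. By Markov's inequality, this has probability at least $1/2$.

Hence, with probability at least $1/2-1/4$, the real and ideal executions agree and
the output has $\omega_M<1$. Scaling with $n=1$ and
$\varepsilon^2=L\Delta/(4C_0M)$ gives an error
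$\gtrsim\min\{L\Delta,L\Delta/(cT)\}$.

Choosing the instance for the largest of $(A)$, $(B)$ and $(C)$ proves
Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:oag}}
\label{app:oag}
We first recall \oag\ from~\cite{source}. Device $i$ holds a model $x_i^t$, with
$x_i^0=x^0$. In round $t$ it takes $s$ gradient steps of size $\eta$ on
$\ell_i(\cdot;\xi_i^t)$ and reaches $\tilde x_i^t$. Let $D_i^t$ be $\tilde x_i^t$
minus the last model that the device received from the server. Let $\calA^t$ be the
active set and $b_t=\max_{i\in\calA^t}\norm{D_i^t}$, with $b_t=0$ if $\calA^t$ is
empty. The update is
\[
x_i^{t+1}=\frac1{|\calA^t|}\Big(\sum_{j\in\calA^t}\tilde x_j^t+\frac{b_tz^t}{\gamma}\Big)
\quad(i\in\calA^t),\qquad x_i^{t+1}=\tilde x_i^t\quad(i\notin\calA^t).
\]

Write $\tilde x_i^t=x_i^t-\bar\eta P_i^t$ and
$g_i^t=\nabla\ell_i(x_i^t;\xi_i^t)$. Define
\[
\mathsf N_t=\E\norm{\nabla F(\bar x^t)}^2,\qquad
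\mathsf C_t=\frac1m\sum_i\E\norm{x_i^t-\bar x^t}^2,\qquad
\mathsf G_t=\frac1m\sum_i\E\norm{g_i^t}^2 .
\]
These are finite by induction on $t$. Let $\mathsf N$, $\mathsf C$ and $\mathsf G$
be their averages over $t<T$.

\medskip\noindent\emph{(i) Local steps.}
The condition on $\vartheta$ implies $\bar\eta L\le1$. By induction, the $k$th
local gradient differs from $g_i^t$ by at most
$((1+\eta L)^k-1)\norm{g_i^t}\le2k\eta L\norm{g_i^t}$. Averaging over $k<s$ gives
\begin{equation}
\label{eq:local}
\norm{P_i^t-g_i^t}\le\bar\eta L\norm{g_i^t},\qquad\norm{P_i^t}\le2\norm{g_i^t}.
\end{equation}

\noindent\emph{(ii) The normalizer.}
This is the step at which~\cite{source} uses bounded gradients. With $D_i^{-1}=0$,
we have $D_i^t+\bar\eta P_i^t=(1-\delta_i^{t-1})D_i^{t-1}$. Hence
\[
\norm{D_i^t}^2-(1-\delta_i^{t-1})\norm{D_i^{t-1}}^2\le2\bar\eta\norm{D_i^t}\norm{P_i^t}.
\]
The sum of the left side over $t<T$ is at least
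$\sum_{t<T}\delta_i^t\norm{D_i^t}^2$. Put
$Y=\sum_{i,t}\E[\delta_i^t\norm{D_i^t}^2]$. Since $\delta_i^t$ is independent of
$D_i^t$, we have $\sum_{i,t}\E\norm{D_i^t}^2\le Y/c$. The Cauchy--Schwarz
inequality and~\eqref{eq:local} give
$Y\le2\bar\eta\sqrt{Y/c}\,\sqrt{4mT\mathsf G}$. Therefore
\begin{equation}
\label{eq:bt}
\frac1T\sum_{t<T}\E b_t^2\le\frac YT\le\frac{16\bar\eta^2m}{c}\,\mathsf G .
\end{equation}

\noindent\emph{(iii) Consensus error.}
For fixed vectors $a_1,\dots,a_m$, we have
$\sum_i\norm{a_i-\bar a}^2=\frac1m\sum_{i<j}\norm{a_i-a_j}^2$. Replacing the vectors
indexed by $\calA^t$ with their mean lowers this quantity by at least
$\frac1m\sum_{i<j}\delta_i^t\delta_j^t\norm{a_i-a_j}^2$. In expectation it is thus
multiplied by at most $1-c^2$. The receiver noise is centered and independent, so
it adds at most $\nu\E b_t^2/m$ to $\mathsf C_{t+1}$. Young's inequality with
parameter $c^2/2$ and~\eqref{eq:local} now give
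\[
\mathsf C_{t+1}\le\Big(1-\frac{c^2}2\Big)\mathsf C_t
+\frac{8\bar\eta^2}{c^2}\mathsf G_t+\frac\nu m\E b_t^2 .
\]
Summing over $t$, and using $\mathsf C_0=0$ and~\eqref{eq:bt}, we get
\begin{equation}
\label{eq:cons}
\mathsf C\le32\bar\eta^2\Big(\frac1{c^4}+\frac\nu{c^3}\Big)\mathsf G .
\end{equation}

\noindent\emph{(iv) Descent.}
We have $\bar x^{t+1}=\bar x^t-\bar\eta\bar P^t+b_tz^t/(m\gamma)$. Let
$\mu_t=\E[\bar P^t\mid\calF^t]$. By~\eqref{eq:local},
\[
\E\norm{\mu_t-\nabla F(\bar x^t)}^2\le2L^2\mathsf C_t+2\bar\eta^2L^2\mathsf G_t,\qquad
\E\norm{\bar P^t-\mu_t}^2\le\frac{2\sigma^2}m+2\bar\eta^2L^2\mathsf G_t .
\]
Smoothness, the identity $2\ip ab=\norm a^2+\norm b^2-\norm{a-b}^2$, and
$\bar\eta L\le1$ yield
\[
\mathsf N_t\le\frac2{\bar\eta}\E[F(\bar x^t)-F(\bar x^{t+1})]
+\E\norm{\mu_t-\nabla F(\bar x^t)}^2+\bar\eta L\,\E\norm{\bar P^t-\mu_t}^2
+\frac{L\nu}{\bar\eta m^2}\E b_t^2 .
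\]
Averaging over $t$ and inserting~\eqref{eq:bt} and~\eqref{eq:cons}, we obtain
\begin{equation}
\label{eq:N}
\mathsf N\le\frac{2\Delta}{\bar\eta T}+\frac{2\bar\eta L\sigma^2}{m}+\vartheta\,\mathsf G .
\end{equation}

\noindent\emph{(v) Combining the bounds.}
The variance, smoothness and heterogeneity assumptions give
\[
\mathsf G\le\sigma^2+2L^2\mathsf C+2(1+\beta^2)\mathsf N+2\zeta^2 .
\]
By~\eqref{eq:cons}, $2L^2\mathsf C\le\vartheta\mathsf G\le\mathsf G/2$. Thus
$\mathsf G\le2\sigma^2+4\zeta^2+4(1+\beta^2)\mathsf N$, and so
$\vartheta\mathsf G\le2\vartheta(\sigma^2+2\zeta^2)+\mathsf N/2$. Substituting
into~\eqref{eq:N} and rearranging proves the theorem.\qed

\end{document}
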